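# Sharp Worst-Case Settling Times for Data-Driven Tracking MPC with Small Equilibrium Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven tracking model predictive control (MPC) with terminal equality constraints for linear time-invariant systems and noise-free data. Its stability guarantee requires the artificial equilibrium to keep a margin $\varepsilon$ from the constraints, and this margin is usually chosen very small. We determine the worst-case effect of this choice on the settling time, for a fixed horizon and $\varepsilon\to0$. For compact convex constraints, the settling time is $O(\varepsilon^{-2})$. A stable system with one convex quadratic constraint attains this order, although feasible inputs reach the same accuracy in a time independent of $\varepsilon$. The worst-case order drops to exactly $\varepsilon^{-1}$ if the constraints are polytopic with fixed facet normals. It also drops to $\varepsilon^{-1}$ if at least $\nu$ inputs are applied per optimization, where $\nu$ is the controllability index, and this threshold cannot be lowered. Thus, re-optimizing at every time step can square the settling time.

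## 1. Introduction

In tracking MPC, an artificial equilibrium is optimized together with the predicted trajectory, which keeps the problem feasible when the setpoint changes. The idea is due to Limon et al. (2008). Berberich et al. (2020) combine it with the trajectory parametrization of Willems et al. (2005), and they prove exponential stability of the optimal reachable equilibrium for an unknown system. Both works confine the artificial equilibrium to the interior of the constraints. The example of Berberich et al. (2020) does so by scaling the constraint sets with $0.99$, and the tutorial of Krupa et al. (2024) explains that such a factor may be taken arbitrarily close to one.

Exponential stability is also known for nonlinear systems with dynamic targets (Köhler et al., 2020) and for a multi-step scheme with linearized predictions (Berberich et al., 2022). Transient performance, and its dependence on the horizon, is analyzed by Köhler et al. (2023) and Ehmann et al. (2025). These results treat the margin as fixed. To our knowledge, it has not been determined how much speed is lost as the margin shrinks, or whether the loss in the existing estimates is an artifact of the proofs.

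The present paper answers these questions for the scheme of Berberich et al. (2020) and its multi-step versions. Let $\varepsilon$ be the margin, $\mu$ the number of inputs applied per optimization, and $\nu\ge2$ the controllability index. The worst-case orders of the time needed to reach a fixed accuracy are as follows.

| Constraints | $\mu<\nu$, including the standard scheme $\mu=1$ | $\mu\ge\nu$ |
|---|---|---|
| compact and convex | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| polytopic, fixed facet normals | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

Each entry is an upper bound for all problems of the class, and it is attained by a fixed system, horizon, cost and target as $\varepsilon\to0$. For $\mu=1$, a single system attains $\varepsilon^{-2}$ for every admissible horizon and all positive diagonal weights, with a target that depends on these choices. For suitable offset weights, the order $\varepsilon^{-2}$ occurs even when the target is an interior equilibrium. In all lower bounds, the system starts at an admissible equilibrium at distance of order $\varepsilon$ from the constraint boundary.

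The $O(\varepsilon^{-2})$ bound quantifies the standard stability argument. Our main contributions are the matching lower bound and the two $O(\varepsilon^{-1})$ bounds. In the lower bound, every plan promises progress of order $\varepsilon$, but the closed loop postpones it again and again. Müller and Grüne (2016) observe a related waiting effect in economic MPC with optimal periodic operation, and they also remove it by a multi-step scheme. Here the effect occurs in a strongly convex problem with terminal constraints and an exponentially stable closed loop. The polytopic bound rests on absolute summability of the corrections made by re-optimization. This is inspired by the absolute convergence theorem for relaxed projections of Güntürk and Thao (2019), and we prove the version that we need.

Section 2 contains preliminaries. Section 3 states the scheme and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 computes the closed-loop speed in an example, and Section 6 concludes.

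## 2. Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ for the integers from $a$ to $b$, $\|x\|_P^2=x^\top Px$, and $x_{[a,b]}$ for the stacked vector of $x_a,\dots,x_b$. The Hankel matrix with $k$ block rows of a finite sequence $x$ is $H_k(x)$. Positive constants $c,C$ may change from line to line, and they never depend on $\varepsilon$.

### 2.2 Data-driven system representation

We consider a discrete-time linear time-invariant system with a minimal realization of order at most $n$. Its state, input and output are $x_t$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$, and we set $v_t=(u_t,y_t)$. The controllability index $\nu\le n$ is the least number of steps in which every state can be reached from the origin. An input sequence $u^{\rm d}$ is *persistently exciting* of order $k$ if $H_k(u^{\rm d})$ has full row rank.

**Theorem 1** (Willems et al., 2005). *Let $v^{\rm d}=(u^{\rm d},y^{\rm d})$ be a trajectory whose input is persistently exciting of order $k+n$. Then the column space of $H_k(v^{\rm d})$ is the set of all trajectories of length $k$.*

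### 2.3 Input-output equilibria and margins

A pair $e=(u^s,y^s)$ is an *equilibrium* if $n+1$ copies of it form a trajectory. By observability, the state along this trajectory is a constant $x^s(e)$, which is linear in $e$. The equilibria form a subspace $\mathcal E$.

The constraints are $v_t\in\mathbb Z=\mathbb U\times\mathbb Y$, and artificial equilibria are restricted to $\mathbb Z^s=\mathbb U^s\times\mathbb Y^s$.

**Definition 2.** The set $\mathbb Z^s$ has *margin* $\varepsilon\in(0,1]$ if $\mathbb Z$ contains the closed Euclidean ball of radius $\varepsilon$ around each point of $\mathbb Z^s$.

For a constant target $(u^T,y^T)$, the offset cost is
$$f(e)=\|u^s-u^T\|_S^2+\|y^s-y^T\|_T^2 .$$
Its minimizer $e^{sr}$ over $\mathcal E\cap\mathbb Z^s$ is the *optimal reachable equilibrium*, and $x^{sr}=x^s(e^{sr})$.

**Assumption 3.** The sets $\mathbb Z$ and $\mathbb Z^s$ are compact and convex. The weights satisfy $Q,R\succ0$ and $S,T\succeq0$, and $H=\operatorname{diag}(S,T)$ is positive definite on $\mathcal E$. The horizon satisfies $L\ge2n$, and $u^{\rm d}$ is persistently exciting of order $L+2n+1$.

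After dropping a constant, we have $f(e)=\|e-e^T\|_H^2$ on $\mathcal E$ for some $e^T\in\mathcal E$. Optimality of $e^{sr}$ gives
$$\Delta(e):=f(e)-f(e^{sr})\ge\|e-e^{sr}\|_H^2\qquad\text{for all }e\in\mathcal E\cap\mathbb Z^s.\tag{1}$$

## 3. Upper bounds on the settling time

### 3.1 Tracking MPC scheme

With $W=\operatorname{diag}(R,Q)$, the optimal control problem of Berberich et al. (2020) at time $t$ is
$$
\begin{aligned}
\min_{\alpha,\bar v,e}\quad&\sum_{k=0}^L\|\bar v_k-e\|_W^2+f(e)\\
\text{s.t.}\quad&\bar v_{[-n,L]}=H_{L+n+1}(v^{\rm d})\alpha,\qquad \bar v_{[-n,-1]}=v_{[t-n,t-1]},\\
&\bar v_k=e,\ \ k\in\mathbb I_{[L-n,L]},\qquad \bar v_k\in\mathbb Z,\ \ k\in\mathbb I_{[0,L]},\qquad e\in\mathbb Z^s.
\end{aligned}\tag{2}
$$
By Theorem 1, the first two constraints say exactly that $\bar v_{[0,L]}$ is a trajectory starting at $x_t$. We call $(\bar v_{[0,L]},e)$ a *plan*. The optimal plan is unique by strong convexity.

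**Algorithm 4** ($\mu$-step scheme, $\mu\in\mathbb I_{[1,L]}$).

1. Solve (2) at time $t$.
2. Apply the first $\mu$ inputs of the optimal plan.
3. Replace $t$ by $t+\mu$ and repeat.

The scheme of Berberich et al. (2020) is the case $\mu=1$. For $\delta\in(0,1]$, we define the *settling time* $\tau_\delta$ as the least $\tau$ such that $\|x_t-x^{sr}\|_2\le\delta$ for all $t\ge\tau$.

### 3.2 Closed-loop guarantees

**Theorem 5.** *Suppose that Assumption 3 holds, $\mathbb Z^s$ has margin $\varepsilon$, and (2) is feasible at $t=0$. Then Algorithm 4 is recursively feasible, and for all $\delta\in(0,1]$:*

*(a) $\tau_\delta\le C(\varepsilon^{-2}+\log\frac1\delta)$.*

*(b) If $\mu\ge\nu$, then $\tau_\delta\le C(\varepsilon^{-1}+\log\frac1\delta)$.*

*(c) If $\mathbb Z$ is a polytope and $\mathbb Z^s=\{v:Pv\le b\}$, then $\tau_\delta\le C(\varepsilon^{-1}+\log\frac1\delta)$.*

*The constant $C$ depends only on the system, $n$, $L$, $\mathbb Z$, the weights and the target, and in (c) also on $P$.*

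**Proof.** We identify a plan with $z=(\xi,e-e^T)$, where $\xi=(\bar v_k-e)_{k=0}^L$. We use the Euclidean norm given by $|\xi|^2=\sum_k\|\bar v_k-e\|_W^2$ and $|z|^2=|\xi|^2+f(e)$. Problem (2) then minimizes $|z|^2$ over a convex set.

Let $z_j=(\xi_j,e_j-e^T)$ be the optimal plan at time $j\mu$, and let
$$\Delta_j=\Delta(e_j),\qquad V_j=|\xi_j|^2+\Delta_j.$$
By compactness, $|z_0|\le C$ and $V_0\le C$.

**(i). Corrections.** Let $\sigma$ be the linear map that deletes the first $\mu$ blocks of $\xi$, appends $\mu$ zero blocks, and leaves $e$ unchanged. The plan $\sigma z_j$ is feasible at time $(j+1)\mu$, which proves recursive feasibility.

Define the correction $a_j=z_{j+1}-\sigma z_j$. Optimality of $z_{j+1}$ gives $\langle z_{j+1},a_j\rangle\le0$. Hence
$$|a_j|^2\le|\sigma z_j|^2-|z_{j+1}|^2\le V_j-V_{j+1}.$$
With $M=L+1$, the map $\sigma^M$ annihilates $\xi$. Therefore
$$|\xi_{j+M}|\le\sum_{i=j}^{j+M-1}|a_i|,\qquad|\xi_{j+M}|^2\le M(V_j-V_{j+M}).\tag{3}$$

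**(ii). Moving the equilibrium.** By controllability, for each $\zeta\in\mathcal E$ there is a trajectory $\phi(\zeta)$ that starts at the zero state, vanishes for $k<L-n-\nu$, and equals $\zeta$ for $k\ge L-n$. We choose it linear in $\zeta$. Adding $\phi(\zeta)$ to $\bar v$ and $\zeta$ to $e$ changes $z$ by a vector $\Gamma\zeta$. Fix $\gamma\ge1$ such that the norm of the $\xi$-part of $\Gamma\zeta$, and each $\|\phi_k(\zeta)\|_2$, are at most $\gamma\|\zeta\|_H$.

For a feasible plan $z$, let $\zeta=e^{sr}-e$, $\Delta=\Delta(e)$ and $\theta\in[0,1]$. Convexity of $f$ and (1) give
$$|z+\theta\Gamma\zeta|^2\le|z|^2+2\theta\gamma|\xi|\sqrt\Delta+\theta^2\gamma^2\Delta-\theta\Delta.\tag{4}$$

Suppose that all samples of the optimal plan $z_j$ are at distance less than $\varepsilon$ from $e_j$. Then $z_j+\theta\Gamma\zeta$ is feasible for small $\theta>0$, and (4) forces $\Delta_j\le4\gamma^2|\xi_j|^2$. Otherwise, $|\xi_j|^2\ge\lambda_{\min}(W)\varepsilon^2$. In both cases,
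$$|\xi_j|^2\ge c\min\{\varepsilon^2,V_j\}.\tag{5}$$
Together with (3), this yields
$$V_j-V_{j+M}\ge c\min\{\varepsilon^2,V_{j+M}\}.\tag{6}$$

Let $j^*$ be the first index with $V_j\le\varepsilon^2$. From $j^*$ on, (6) shows that $V_j$ decays geometrically, at a rate independent of $\varepsilon$. All samples of the plan $z_j$, extended by $e_j$, lie within $C\sqrt{V_j}$ of $e^{sr}$. By observability, $\|x_t-x^{sr}\|_2\le C\sqrt{V_j}$ for $j\mu\le t<(j+1)\mu$. Hence
$$\tau_\delta\le C\left(j^*+1+\log\tfrac1\delta\right),$$
and it remains to bound $j^*$.

**(a). Convex constraints.** Before $j^*$, (6) gives a decrease of $c\varepsilon^2$ every $M$ steps. Thus $j^*\le C\varepsilon^{-2}$.

**(b). At least $\nu$ inputs per optimization.** Let $M\le j<j^*$, so that $V_j>\varepsilon^2$.

**Case 1:** $|\xi_j|^2\ge\Delta_j/(64\gamma^2)$. Then (3) gives $V_j\le C(V_{j-M}-V_j)$. Hence $\sqrt{V_{j-M}}\ge(1+c)\sqrt{V_j}\ge\sqrt{V_j}+c\varepsilon$.

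**Case 2:** $|\xi_j|^2<\Delta_j/(64\gamma^2)$. Then $\Delta_j\ge V_j/2$. Put
$$\zeta=e^{sr}-e_j,\qquad\theta=\frac{\varepsilon}{4\gamma^2\sqrt{V_j}}\le\frac1{4\gamma^2}.$$
Since $\mu\ge\nu$, the samples of $\sigma z_j$ equal $e_j$ for all $k\ge L-n-\nu$. These are the only samples that $\phi$ changes, and $\theta\|\phi_k(\zeta)\|_2\le\varepsilon$. Hence $\sigma z_j+\theta\Gamma\zeta$ is feasible at time $(j+1)\mu$. By (4),
$$V_{j+1}\le V_j-\tfrac12\theta\Delta_j\le V_j-\frac{\varepsilon\sqrt{V_j}}{16\gamma^2}.$$

In both cases, $\sqrt{V_{j-M}}-\sqrt{V_{j+1}}\ge c\varepsilon$. Thus $j^*\le C\varepsilon^{-1}$.

**(c). Polytopic constraints.** We use the following result, which is proved in Section 3.3.

**Lemma 6.** *Let $\mathcal X\oplus\mathcal E$ be an orthogonal decomposition of a finite-dimensional Euclidean space. Let $\sigma$ be a linear map of norm at most one that is the identity on $\mathcal E$ and satisfies $\sigma\mathcal X\subseteq\mathcal X$ and $\sigma^M\mathcal X=\{0\}$. Let $\mathcal D$ be a finite set of vectors, and let $\mathcal K(z)$ be the convex cone generated by those $h\in\mathcal D$ with $\langle z,h\rangle\le0$. Then there is $C$ such that every finite sequence with*
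$$z_{j+1}=\sigma z_j+a_j+b_j,\qquad a_j\in\mathcal K(z_{j+1}),$$
*satisfies $\sum_j|a_j|\le C\big(|z_0|+\sum_j|b_j|\big)$.*

The feasible plans form a polyhedron whose constraint matrices do not depend on $x_t$ or $b$. Only finitely many tangent cones can therefore occur, one for each active set, and each is finitely generated. Let $\mathcal D$ consist of the negatives of all their generators.

The vector $-a_j$ belongs to the tangent cone at $z_{j+1}$. By optimality, every generator of this cone has a nonnegative inner product with $z_{j+1}$. Thus $a_j\in\mathcal K(z_{j+1})$. Lemma 6 with $b_j=0$, together with (3), gives
$$\sum_{j\ge M}|\xi_j|\le M\sum_{j\ge0}|a_j|\le C.$$
By (5), $|\xi_j|\ge c\varepsilon$ for $j<j^*$. Thus $j^*\le C\varepsilon^{-1}$. $\square$

Part (ii) uses the customary candidate that moves the artificial equilibrium towards $e^{sr}$, compare Limon et al. (2008) and Köhler et al. (2020). Parts (a) and (c) both count the steps in which the plan deviates from its equilibrium by order $\varepsilon$. In general, we only know that these deviations are square summable. For polytopes they are summable, uniformly in the margin.

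### 3.3 Proof of Lemma 6

We argue by induction on $\dim\mathcal E$. Put
$$\eta_j=|z_j|+|b_j|-|z_{j+1}|,\qquad\beta_j=\eta_j+|b_j|.$$
Expanding $|z_{j+1}-a_j|^2\le(|z_j|+|b_j|)^2$ and using $\langle z_{j+1},a_j\rangle\le0$, we obtain $\eta_j\ge0$, $|a_j|\le|z_j|+|b_j|$, and
$$|a_j|^2+2|\langle z_{j+1},a_j\rangle|\le2(|z_j|+|b_j|)\,\eta_j.\tag{7}$$
Moreover, $\big||z_{j+1}|-|z_j|\big|\le\beta_j$ and $\sum_j\beta_j\le|z_0|+2\sum_j|b_j|$.

**(i). Reduction to short blocks.** It suffices to find $\kappa\in(0,1)$ and $C'$ such that
$$\sum_{j=i}^{k-1}\beta_j\le\kappa|z_i|\quad\Longrightarrow\quad\sum_{j=i}^{k-1}|a_j|\le C'|z_i|.\tag{8}$$
Indeed, split the indices into consecutive blocks $\mathbb I_{[i,k]}$, where $k$ is the first index with $\sum_{j=i}^k\beta_j>\kappa|z_i|$. On such a block, (8) gives
$$\sum_{j=i}^k|a_j|\le C'|z_i|+|z_k|+|b_k|\le\Big(\frac{C'+2}{\kappa}+1\Big)\sum_{j=i}^k\beta_j .$$
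A final incomplete block contributes at most $C'(|z_0|+\sum_j|b_j|)$. Summing over the blocks proves the lemma.

**(ii). Localization.** The implication (8) is trivial if $z_i=0$, so by homogeneity we take $i=0$ and $|z_0|=1$. Under its hypothesis, $|z_j|\in[1-\kappa,1+\kappa]$ for $j\le k$, and $|z_j|+|b_j|\le2$ for $j<k$. By (7),
$$|a_j|+|b_j|\le3\sqrt\kappa,\qquad|\langle z_{j+1},a_j\rangle|\le2\eta_j.\tag{9}$$
This settles the case $k\le M$.

If $k>M$, then $z_M$ is within $3M\sqrt\kappa$ of $\sigma^Mz_0\in\mathcal E$. For $\mathcal E=\{0\}$ and small $\kappa$ this is impossible, which proves the base case. Otherwise, $z_M$ is within $7M\sqrt\kappa$ of the unit sphere of $\mathcal E$.

For each point $\hat e$ of this sphere, choose $r=r(\hat e)\in(0,1]$ such that $|\langle\hat e,h\rangle|\ge2r|h|$ for all $h\in\mathcal D$ that are not orthogonal to $\hat e$. Finitely many of the open balls with center $\hat e$ and radius $r/4$ cover the sphere. Choose $\kappa$ such that $7M\sqrt\kappa\le r/4$ and $2\kappa/r\le r/4$ for each of these balls. Then $|z_M-\hat e|\le r/2$ for one of their centers, which we now fix.

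**(iii). The sequence stays near $\hat e$.** Write $a_j=a_j'+a_j''$, where $a_j'$ collects the generators orthogonal to $\hat e$. Suppose that $|z_j-\hat e|\le3r/4$. Then $|z_{j+1}-\hat e|\le r$ by (9), so each generator $h$ in $a_j''$ satisfies $\langle z_{j+1},h\rangle\le-r|h|$. Hence
$$r|a_j''|\le|\langle z_{j+1},a_j\rangle|\le2\eta_j.$$
Since $\langle z_{j+1}-\hat e,a_j'\rangle\le0$ and $\sigma\hat e=\hat e$, we get
$$|z_{j+1}-\hat e|\le|z_{j+1}-\hat e-a_j'|\le|z_j-\hat e|+|a_j''|+|b_j|\le|z_j-\hat e|+\tfrac2r\beta_j .$$
The increments $2\beta_j/r$ sum to at most $r/4$. By induction on $j$, we conclude that $|z_j-\hat e|\le3r/4$ for $M\le j\le k$, and that
$$\sum_{j=M}^{k-1}\big(|a_j''|+|b_j|\big)\le r/4.$$

**(iv). Induction step.** Let $\Pi$ be the orthogonal projection onto $\hat e^\perp$, which commutes with $\sigma$. Then
$$\Pi z_{j+1}=\sigma\Pi z_j+a_j'+\Pi(a_j''+b_j).$$
This recursion satisfies the hypotheses of the lemma with $\mathcal E\cap\hat e^\perp$ and $\mathcal D\cap\hat e^\perp$ in place of $\mathcal E$ and $\mathcal D$. The induction hypothesis bounds $\sum_{j=M}^{k-1}|a_j'|$ by a constant that depends on $\hat e$. Only finitely many centers occur, so (8) follows. $\square$

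## 4. Lower bounds on the settling time

### 4.1 System and constraints

Fix integers $2\le d\le\nu$. The system $G_\nu$ has the input $u_t=(q_t,s_t)\in\mathbb R^2$ and
$$x_t=(u_{t-1},\dots,u_{t-\nu}),\qquad y_t=(u_t,x_t).$$
It is stable and minimal, with order $2\nu$ and controllability index $\nu$. We identify an equilibrium with its input $(q,s)$, and we think of $q$ as a position and of $s$ as a slack.

Let $\mathbb U=[0,1]^2$ and
$$w_t=s_t+\sum_{i=1}^{d-1}(q_{t-i}-q_{t-d}).$$
We consider the two output constraint sets
$$
\begin{aligned}
\mathbb Y_{\rm lin}&=\{y_t\in[0,1]^{2\nu+2}:\ s_{t-d}\le2s_t,\ \ q_t-q_{t-d}\le s_t\},\\
\mathbb Y_{\rm quad}&=\{y_t\in[0,1]^{2\nu+2}:\ s_{t-d}\le2s_t,\ \ q_t-q_{t-d}+w_t^2\le s_t\}.
\end{aligned}
$$
In both cases, the equilibria in $\mathbb Z$ form the square $[0,1]^2$. The equilibrium $v^{\rm m}$ with all entries $1/2$ is an interior point of $\mathbb Z$. We tighten the constraints by scaling about this point:
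$$\mathbb Z^s=v^{\rm m}+(1-2\varepsilon)(\mathbb Z-v^{\rm m}),\qquad 0<\varepsilon<1/4.\tag{10}$$
The admissible artificial equilibria are then $[\varepsilon,1-\varepsilon]^2$. The largest margin of $\mathbb Z^s$ lies between $c\varepsilon$ and $\varepsilon$, so the parameter in (10) agrees with that of Theorem 5 up to a constant factor. For $\mathbb Y_{\rm lin}$, the facet normals do not depend on $\varepsilon$.

### 4.2 Closed-loop lower bounds

**Theorem 7.** *Consider $G_\nu$ with $n\ge2\nu$, the tightening (10), and Assumption 3. Let $F=L-n-\nu$, and let the system start at the equilibrium $(3/8,\varepsilon)$.*

*(a) Let $\mathbb Y=\mathbb Y_{\rm lin}$. For all weights, there is a target such that $\tau_{1/5}\ge c\varepsilon^{-1}$ for every $\mu\in\mathbb I_{[1,L]}$ and all small $\varepsilon$.*

*(b) Let $\mathbb Y=\mathbb Y_{\rm quad}$. For all weights, there is a target such that $\tau_{1/5}\ge c\varepsilon^{-2}$ for every $\mu$ with $1\le\mu\le(F\bmod d)$ and all small $\varepsilon$.*

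*(c) For all $Q,R\succ0$, there are $S,T\succ0$ for which (b) holds with a target that is an equilibrium in the interior of $\mathbb Z$.*

*The targets do not depend on $\varepsilon$. In each case, some input sequence satisfies the constraints and keeps the state within $\delta$ of $x^{sr}$ after at most $C(1+\log\frac1\delta)$ steps.*

**Proof.** In a plan, we write $(q_k,s_k)$ for the input at prediction step $k$, where negative indices refer to past inputs. We write $(\bar q,\bar s)$ for the artificial equilibrium. The terminal constraint says that $(q_k,s_k)=(\bar q,\bar s)$ for $k\ge F$, and we have $F\ge d$. Define
$$m_k=\max\{0,\lceil(F-k)/d\rceil\},\qquad\ell_k=2^{m_k}-1,\qquad\Lambda=2^{m_{-1}}.$$
The sequence $\ell_k$ is non-increasing. Applying the constraints at $k+d,\dots,k+m_kd$ shows that every feasible plan satisfies
$$0\le s_k\le2^{m_k}\bar s,\qquad q_k\ge\bar q-\ell_k\bar s\qquad\text{for }k\ge-d.\tag{11}$$

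Let $f_0$ be the quadratic part of $f$ on $\mathcal E$. Since $f_0$ is positive definite, for each $g_0>0$ there is a target for which, up to a constant,
$$f(q,s)=f_0(q,s)-g_0q+g_0^2s.\tag{12}$$
For large $g_0$, we have $\partial_qf<0<\partial_sf$ on the unit square, and so $e^{sr}=(1-\varepsilon,\varepsilon)$.

**(a). Polytopic constraints.** We show by induction that every optimal plan has $\bar s=\varepsilon$. A feasible plan with $\bar s=\varepsilon$ always exists: the constant plan at $t=0$, and the shifted plan afterwards.

We use the bound of Hoffman (1952). The distance from a point to a nonempty polyhedron is at most a constant times the largest constraint violation, and the constant depends only on the constraint matrix. Hence every feasible plan lies within $C(\bar s-\varepsilon)$ of a feasible plan with slack equilibrium $\varepsilon$.

With the target (12), the cost minus the term $g_0^2\bar s$ has Lipschitz constant at most $C(1+g_0)$ on the feasible plans. These constants $C$ do not depend on $g_0$. For large $g_0$, a plan with $\bar s>\varepsilon$ is therefore not optimal.

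By (11), the closed loop satisfies $q_t\le q_{t-d}+\Lambda\varepsilon$. Hence $q_t\le1/2$ for $t\le c/\varepsilon$, whereas the position of $e^{sr}$ is at least $3/4$. This proves (a).

**(b). Quadratic constraint.** For a constant $K\ge1$, consider the condition
$$-\partial_qf(q,0)>K,\qquad\partial_sf(q,0)>-K\,\partial_qf(q,0)\qquad\text{for all }q\in[\tfrac14,\tfrac12].\tag{13}$$
For any $K$, the offset cost (12) satisfies (13) once $g_0$ is large. The following lemma describes one optimization, and it is proved in Section 4.3.

**Lemma 8.** *Let $\mathbb Y=\mathbb Y_{\rm quad}$. There is $K$, depending only on $d,\nu,n,L,Q,R$, such that the following holds for every $f$ satisfying (13) and all small $\varepsilon$. Suppose that (2) has a feasible plan with equilibrium $(q^\circ,\varepsilon)$, where $q^\circ\in[\frac14,\frac12]$. Suppose also that the last $\nu$ inputs differ from $(q^\circ,\varepsilon)$ by at most $2\Lambda\varepsilon$ in each component. Then the optimal plan satisfies*
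$$\bar s=\varepsilon,\qquad\bar q\ge q^\circ-O(\varepsilon^2),\qquad q_k=\bar q-\ell_k\varepsilon+O(\varepsilon^2)\quad\text{for }k\in\mathbb I_{[0,F-1]}.\tag{14}$$
*The remainders and the threshold on $\varepsilon$ are uniform in $q^\circ$ and in the past inputs.*

Let $\bar q^{(j)}$ be the optimal $\bar q$ at time $j\mu$. At $j=0$, the lemma applies with $q^\circ=3/8$. Together with (11), it gives $|\bar q^{(0)}-3/8|\le\Lambda\varepsilon$.

Suppose that the lemma applies at step $j-1$, and at step $j$ with $q^\circ=\bar q^{(j-1)}$. The condition $\mu\le(F\bmod d)$ implies $\mu\le F$ and $m_{-1}=m_{\mu-1}$. The last position applied before step $j$ is entry $\mu-1$ of the previous plan. By (14) for that plan, it equals
$$q_{-1}=\bar q^{(j-1)}-\ell_{-1}\varepsilon+O(\varepsilon^2).$$
Now (11) at $k=-1$ gives $\bar q^{(j)}\le\bar q^{(j-1)}+O(\varepsilon^2)$. Combining this with the lower bound in (14), we obtain
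$$|\bar q^{(j)}-\bar q^{(j-1)}|\le C_0\varepsilon^2,\tag{15}$$
where $C_0$ does not depend on $j$ or $\varepsilon$.

We now check the hypotheses of the lemma by induction for $j\le1/(16C_0\varepsilon^2)$.

- The shifted plan is feasible and has the equilibrium $(\bar q^{(j-1)},\varepsilon)$.
- By (15) at the earlier steps, $\bar q^{(j-1)}\in[\frac14,\frac12]$ for small $\varepsilon$.
- By (11) and (14), each applied input is componentwise within $\Lambda\varepsilon+O(\varepsilon^2)$ of the equilibrium of its own plan. The initial inputs satisfy the same bound with respect to $(\bar q^{(0)},\varepsilon)$. Over at most $\nu$ optimizations, the equilibrium moves by $O(\varepsilon^2)$. The last $\nu$ inputs are thus within $2\Lambda\varepsilon$ of $(\bar q^{(j-1)},\varepsilon)$.

Hence (14) and (15) hold for all these $j$. It follows that $q_t\le1/2$ for $t\le c\varepsilon^{-2}$, which proves (b).

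**(c). Interior target.** Let $s^T=1/(16K)$ and
$$f(q,s)=5K\big(\tfrac34-q+2K(s-s^T)\big)^2+(s-s^T)^2 .$$
This is a positive definite quadratic form centered at $(3/4,s^T)$, which is an equilibrium in the interior of $\mathbb Z$. It is realized by taking $T$ to be a small multiple of the identity and letting $S\succ0$ supply the rest.

For $q\in[\frac14,\frac12]$, we have
$$-\partial_qf(q,0)=10K\big(\tfrac58-q\big)\ge\tfrac54K,\qquad\partial_sf(q,0)=-2K\,\partial_qf(q,0)-2s^T.$$
Thus (13) holds. For $\varepsilon\le s^T$, the target equals $e^{sr}$, and the proof of (b) applies unchanged.

**(d). A fast feasible trajectory.** First apply the input $(3/8,1/2)$ for $\nu$ steps. Next, move $q$ to its final value in small fixed increments, which is feasible since $s-s^2=1/4>0$. Then hold $q$ constant. After $d$ further steps, halve $s$ every $d$ steps, stopping at its final value. This sequence satisfies both sets of constraints and has the claimed settling time. $\square$

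### 4.3 Proof of Lemma 8

In this proof, $C$ and $C_1$ depend only on $d,\nu,n,L,Q,R$. In particular, they do not depend on $f$ or $K$. The $O(\cdot)$ terms and the threshold on $\varepsilon$ may depend on $f$. By continuity, the inequalities in (13) hold in a neighborhood of the segment $[\frac14,\frac12]\times\{0\}$.

**(i). Size of the optimal plan.** By (11) and $q_k\le q_{k-d}+s_k$, every feasible plan satisfies
$$0\le s_k\le\Lambda\bar s,\qquad\bar q-\Lambda\bar s\le q_k\le q^\circ+C\bar s\qquad\text{for }k\ge0.\tag{16}$$
In particular, the given plan has tracking cost at most $C\varepsilon^2$, so the optimal plan satisfies $f(\bar q,\bar s)\le f(q^\circ,\varepsilon)+C\varepsilon^2$. Bounding $f$ below by its tangent plane at $(q^\circ,\varepsilon)$ and using (13), we obtain
$$K(\bar s-\varepsilon)\le\bar q-q^\circ+C\varepsilon^2\le C\bar s .$$
Thus $\bar q\ge q^\circ-C\varepsilon^2$, and $\bar s\le2\varepsilon$ if $K$ is large.

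By (16), all planned inputs and the last $\nu$ past inputs are within $C\varepsilon$ of $(q^\circ,\varepsilon)$. Consequently $|w_k|\le C\varepsilon$. Moreover, the partial derivatives of the tracking cost with respect to $q_k$, $s_k$ ($0\le k<F$), $\bar q$ and $\bar s$ are bounded in absolute value by $C_1\varepsilon$.

**(ii). Optimality conditions.** Apart from the redundant constraints $s_k\ge0$, the only constraints that can be active are $\bar s\ge\varepsilon$ and
$$h_k:=s_k-q_k+q_{k-d}-w_k^2\ge0,\qquad2s_k-s_{k-d}\ge0,\qquad k\in\mathbb I_{[0,F+d-1]}.$$
Increasing $\bar s$ and all $s_k$, $k\ge0$, by the same small amount makes these constraints strict. Slater's condition therefore holds, and there are Karush–Kuhn–Tucker multipliers $\omega,\lambda_k,\pi_k\ge0$ for the three families, in this order.

Put $g=-\partial_qf(\bar q,\bar s)$. Then $g>K$ and $\partial_sf(\bar q,\bar s)>Kg$. Let $r$ denote any term with $|r|\le C_1\varepsilon$. For $0\le k<F$, stationarity with respect to $q_k$ and $s_k$ reads
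$$\big(1+2(d-1)w_{k+d}\big)\lambda_{k+d}=\lambda_k+2\sum_{i=1}^{d-1}w_{k+i}\lambda_{k+i}+r,\tag{17}$$
$$\pi_{k+d}=2\pi_k+(1-2w_k)\lambda_k+r.\tag{18}$$
Stationarity with respect to $\bar q$ and $\bar s$ reads
$$\sum_{k=F}^{F+d-1}\big(1+2(k-F)w_k\big)\lambda_k=g+r,\tag{19}$$
$$\omega+\sum_{k=F}^{F+d-1}\big(2\pi_k+(1-2w_k)\lambda_k\big)=\partial_sf(\bar q,\bar s)+r.\tag{20}$$

A *chain* is a residue class modulo $d$ in $\mathbb I_{[0,F+d-1]}$. By (19) and backward induction in (17), all $\lambda_k$ are $O(1)$. Then (17) shows that $\lambda_k$ varies by only $O(\varepsilon)$ along each chain. By (19), the final values of the $d$ chains sum to $g+O(\varepsilon)$. Hence $\lambda_k\le2g$ for all $k$, and there is a *dominant* chain on which $\lambda_k\ge g/(2d)$.

**(iii). The slack equilibrium equals $\varepsilon$.** Suppose that $\bar s>\varepsilon$, so that $\omega=0$. Each chain then contains an index at which $2s_k>s_{k-d}$. Otherwise, we would have $s_l=2^{m_l}\bar s>2^{m_l}\varepsilon$ for some $l\in\mathbb I_{[-d,-1]}$, which contradicts (11) for the given plan.

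At such an index, $\pi_k=0$. Applying (18) forward bounds the last $\pi_k$ of each chain by $Cg$. Now (20) gives $Kg\le Cg$, which is false for large $K$. Hence $\bar s=\varepsilon$.

**(iv). Positive multipliers determine the plan.** Suppose that the multipliers $\lambda_k,\lambda_{k+d},\dots$ exceed $2C_1\varepsilon$ up to the end of a chain. Then $h_k=h_{k+d}=\dots=0$. By (18), the multipliers $\pi_{k+d},\pi_{k+2d},\dots$ are positive, so $s$ halves exactly along the chain from $k$ on. Summing the equations $h_k=h_{k+d}=\dots=0$ gives
$$s_k=2^{m_k}\varepsilon,\qquad q_{k-d}=\bar q-\ell_{k-d}\varepsilon+O(\varepsilon^2).\tag{21}$$

**(v). All multipliers with $k\ge d$ are positive.** Call a chain *heavy* if it contains a multiplier $\lambda_k\ge1$. All its multipliers $\lambda_k$ are then at least $1/2$, so (21) holds at each of its indices. For such an index $k$ and $1\le i<d$, (11) and the monotonicity of $\ell$ yield
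$$q_{k-i}\ge\bar q-\ell_{k-i}\varepsilon\ge\bar q-\ell_{k-d}\varepsilon=q_{k-d}-O(\varepsilon^2).$$
Therefore $w_k\ge s_k-O(\varepsilon^2)\ge\varepsilon/2$ on heavy chains. On all other chains, $w_k\lambda_k\ge-C\varepsilon$. The dominant chain is heavy if $K\ge2d$.

Let $0\le k<F$. If $k$ lies in the dominant chain, then $\lambda_{k+d}\ge1$. If not, one of $k+1,\dots,k+d-1$ lies in it, and (17) gives
$$(1+O(\varepsilon))\,\lambda_{k+d}\ge\Big(\frac K{2d}-C\Big)\varepsilon .$$
For large $K$, we conclude that $\lambda_k>2C_1\varepsilon$ for all $k\in\mathbb I_{[d,F+d-1]}$. Hence (21) holds at all these indices, which completes the proof of (14). $\square$

### 4.4 Consequences

**Corollary 9.** *Use the sets $\mathbb Y_{\rm quad}$, the tightening (10), and the initial equilibrium of Theorem 7, and let Assumption 3 hold.*

*(a) Consider $G_\nu$ with $d=\nu\ge2$, $n=2\nu$ and $L\equiv-1\pmod\nu$. For all weights, there is a target such that $\tau_{1/5}=\Theta(\varepsilon^{-2})$ for every $\mu<\nu$, whereas $\tau_{1/5}=O(\varepsilon^{-1})$ for every $\mu\in\mathbb I_{[\nu,L]}$.*

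*(b) Consider the decoupled combination of $G_2$ and $G_3$, both with $d=2$, and let $n=10$. For every $L\ge20$ and all weights that are block diagonal with respect to the two subsystems, there is a target such that $\tau_{1/5}=\Theta(\varepsilon^{-2})$ for $\mu=1$, whereas $\tau_{1/5}=O(\varepsilon^{-1})$ for $\mu=3$.*

**Proof.** The upper bounds follow from Theorem 5. In (a), $F=L-3\nu\equiv\nu-1\pmod\nu$, so Theorem 7(b) applies to all $\mu<\nu$. In (b), Problem (2) separates into two problems with $F=L-12$ and $F=L-13$. One of these numbers is odd, and Theorem 7(b) applies to that subsystem. $\square$

The output of $G_\nu$ contains the full state. Problem (2) is thus also a model-based tracking problem with a terminal equality constraint, horizon $L-n$, and a positive definite stage cost. The slow convergence is therefore caused neither by the data-driven predictor nor by a semidefinite cost.

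## 5. Example

We take $d=\nu=2$, $n=4$, $L=9$ and $\mu=1$, so that $F=3$. Besides the unit boxes, the constraints are
$$s_{t-2}\le2s_t,\qquad q_t-q_{t-2}+(s_t+q_{t-1}-q_{t-2})^2\le s_t .$$
We choose a target as in Theorem 7(b) or (c) and consider a time $t\le c\varepsilon^{-2}$.

The even chain is not heavy. If it were, (21) would give $q_{-2}=\bar q-7\varepsilon+O(\varepsilon^2)$, whereas the proof of Theorem 7(b) gives $q_{-2}\ge\bar q-3\varepsilon-O(\varepsilon^2)$. Hence the odd chain is dominant, and Section 4.3 shows that
$$h_1=h_2=h_3=h_4=0,\qquad s_1=s_2=2\varepsilon,\qquad s_3=s_4=\varepsilon.$$
Up to errors $O(\varepsilon^2)$, the optimal plan is as follows.

| $k$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $q_k-q_{-1}$ | $0$ | $0$ | $2\varepsilon$ | $2\varepsilon$ | $3\varepsilon$ | $3\varepsilon$ |
| $w_k$ | | | $2\varepsilon$ | $4\varepsilon$ | $\varepsilon$ | $2\varepsilon$ |

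Summing the active constraints along each chain gives
$$\bar q=q_{-1}+3\varepsilon-w_1^2-w_3^2=q_0+3\varepsilon-w_2^2-w_4^2 .$$
The closed-loop position therefore advances by
$$q_t-q_{t-1}=15\varepsilon^2+O(\varepsilon^3)$$
per step, although every plan advances by about $3\varepsilon$.

The table also explains the mechanism. The odd chain starts from the past value $q_{-1}$ and limits $\bar q$, while the even chain has one spare move, namely $q_0$. Using this move would increase $w_1$ and thereby reduce the progress of the odd chain. The reduction is only of second order, but the benefit in the tracking cost is of second order as well. Under (13), the reduction prevails and the move is not made. One step later the two chains exchange roles, and the same decision is repeated.

If two inputs are applied per optimization, the planned advance of about $2\varepsilon$ at $k=1$ is actually carried out. By Theorem 5(b), the settling time is then $O(\varepsilon^{-1})$.

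## 6. Conclusion

We determined how the equilibrium margin affects the worst-case settling time of tracking MPC with terminal equality constraints. For convex constraints, the order $\varepsilon^{-2}$ given by the standard stability argument cannot be improved. Polytopic constraints with fixed facet normals, or $\nu$ inputs per optimization, reduce it to $\varepsilon^{-1}$ and no further. Since $\nu\le n$, the $n$-step scheme always achieves the better order, using no system knowledge beyond the bound $n$.

Our results are asymptotic in the margin, with constants that depend on the horizon, and they assume noise-free data. The joint dependence on the margin and the horizon, and the effect of measurement noise, remain open.

## References

Berberich, J., Köhler, J., Müller, M.A., and Allgöwer, F. (2020). Data-driven tracking MPC for changing setpoints. In *Proc. 21st IFAC World Congress*.

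Berberich, J., Köhler, J., Müller, M.A., and Allgöwer, F. (2022). Linear tracking MPC for nonlinear systems, Part I: The model-based case. *IEEE Transactions on Automatic Control*, 67(9). arXiv:2105.08560.

Ehmann, N., Köhler, M., and Allgöwer, F. (2025). Transient performance of MPC for tracking without terminal constraints. arXiv:2506.10589.

Güntürk, C.S. and Thao, N.T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularization, absolute convergence, and statistics of displacements. Preprint.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Köhler, J., Müller, M.A., and Allgöwer, F. (2020). A nonlinear tracking model predictive control scheme for dynamic target signals. *Automatica*, 118. arXiv:1911.03304.

Köhler, M., Krügel, L., Grüne, L., Müller, M.A., and Allgöwer, F. (2023). Transient performance of MPC for tracking. *IEEE Control Systems Letters*, 7. arXiv:2303.10006.

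Krupa, P., Köhler, J., Ferramosca, A., Alvarado, I., Zeilinger, M.N., Alamo, T., and Limon, D. (2024). Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157.

Limon, D., Alvarado, I., Alamo, T., and Camacho, E.F. (2008). MPC for tracking piecewise constant references for constrained linear systems. *Automatica*, 44(9), 2382–2387.

Müller, M.A. and Grüne, L. (2016). Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70, 128–139.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4), 325–329.
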